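# The Exact Price of Tractable Likelihood-Ratio Planning: NP-Hardness Below the Rectangular Hull for Bounded-Memory Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The rectangular hull of a likelihood region lets each of $m$ covered transition rows spend a budget that was meant to be shared. Its optimal policy, evaluated at budget $b$, matches the best stationary value at budget $mb$. We show that this factor is exact. For every fixed $m\ge2$ and $1\le\kappa<m$, finding a stationary policy that matches the benchmark at budget $\kappa b$ is NP-hard. This holds with all unknown rows covered, a calibrated budget, and any fixed normalized error below one, at a suitable constant discount.

Our central result locates the threshold for general uncertainty sets. Fix a compact set $\mathcal U$ on finitely many rows and a compact convex superset $\mathcal V$, and let all other rows be known or uncovered. Unless P = NP, the optimal stationary value under $\mathcal V$ can be matched under $\mathcal U$, in polynomial time at every fixed accuracy, exactly when $\mathcal V$ contains the state-rectangular hull of $\mathcal U$. The lower bound holds at every fixed rational discount and for controllers with any fixed number of memory states. The hard accuracy depends on that number, and we show that it must. These results concern the pessimistic objective, not regret in the true model.

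## 1 Introduction

Likelihood-based pessimism scores a policy by its worst return among the models that fit an offline dataset (Uehara & Sun, 2023). In a tabular problem these models form a region $\mathcal U_b$, in which $m$ covered rows share one log-likelihood budget $b$. Anonymous (2026) makes planning implementable by passing to the state–action rectangular hull, which lies between $\mathcal U_b$ and $\mathcal U_{mb}$. Writing $J^\pi_{\mathcal U}$ for the worst return over $\mathcal U$, the hull policy $\pi_{\mathrm R}$ therefore satisfies

$$
J^{\pi_{\mathrm R}}_{\mathcal U_b}\ \ge\ \max_{\pi\text{ stationary}}J^\pi_{\mathcal U_{mb}}.
$$

That paper proves the hull minimal among rectangular supersets. It notes that this does not give minimality among all tractable methods (its Proposition 1 and Appendix J.5). Grand-Clément et al. (2026) likewise characterize the sets that admit dynamic programming, and leave other algorithms open.

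Can some other efficient planner use a smaller relaxation? Known hardness results do not decide this. They build an uncertainty set from the input and compare a policy with the optimum for that same set (Wiesemann et al., 2013; Li, 2025; Kitamura et al., 2026; Suilen & Pérez, 2026). They leave room for a planner that inflates the budget only slightly.

Our main result is that **one containment decides tractability** (Theorem 1). Fix the coupled rows and their uncertainty set, and allow known and uncovered rows elsewhere. Unless P = NP, a convex benchmark set can be matched efficiently to every fixed accuracy if and only if it contains the state-rectangular hull. The planner may use any fixed amount of memory, although the benchmark policy has none.

For a likelihood region, the best inflation factor is then exactly the number of states carrying nontrivial covered rows, whatever the counts. For a Bernoulli parameter shared across states, no inflation suffices (Corollary 2).

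The general reduction uses uncovered rows and has a small constant gap. For stationary policies and a suitable constant discount, a second construction removes both features: every unknown row is covered, and any factor below $m$ leaves almost the whole return range hard to resolve (Theorem 4). Conversely, memory that grows with the accuracy permits efficient planning with no relaxation (Proposition 5). The contribution is an **exact worst-case limit on relaxing the pessimistic objective**.

## 2 The planning objective and its benchmark

A *template* specifies $m_{\mathrm s}$ coupled states. Each coupled state $i$ has a finite action set $\mathcal A_i$, and each row $(i,a)$ has a finite outcome alphabet $X_{ia}$. A *model* $p$ assigns a distribution $p_{ia}\in\Delta(X_{ia})$ to every such row. Its block at state $i$ is $p_i=(p_{ia})_a$. For a nonempty compact set $\mathcal U$ of models, the state-rectangular hull is

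$$
\mathcal R=\prod_i\{p_i:p\in\mathcal U\}.
$$

When each coupled state has one action, this is also the state–action hull.

An *instance* is a finite MDP with rational data, an initial state $s_0$, rewards in $[0,1]$, and discount $\gamma$. Action sets may depend on the state. The instance contains each coupled state once and attaches each outcome of each coupled row to a successor state. Every other row is either *known* or *uncovered*. An uncovered row may be any distribution on its declared successors. Nature chooses one model and one distribution for each uncovered row, and keeps these choices throughout the run.

An *$M$-state controller* draws its action from a distribution indexed by the current state and one of $M$ memory states. Its initial memory and its memory updates may be random, and an update may depend on the observed transition. Stationary randomized policies are the case $M=1$. Nature does not see the memory.

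Let $J^\sigma_{\mathcal U}$ be the smallest discounted return of a controller $\sigma$ when the model lies in $\mathcal U$. Let $J^\star_{\mathcal U}$ be its maximum over stationary policies. Given a benchmark set $\mathcal V\supseteq\mathcal U$, the planner must output a controller with

$$
J^\sigma_{\mathcal U}\ \ge\ J^\star_{\mathcal V}-\varepsilon. \tag{1}
$$

Except in Section 4, the template, the two sets, $\gamma$, $\varepsilon$ and $M$ are fixed. Only the instance is input.

The likelihood region is the main example. With positive row counts $N_{ia}$ and empirical laws $\widehat p_{ia}$, it is the compact convex set

$$
\mathcal U_b=\Big\{p:\sum_{i,a}N_{ia}D_{\mathrm{KL}}(\widehat p_{ia}\|p_{ia})\le b\Big\}. \tag{2}
$$

*Inflation by $\kappa\ge1$* means (1) with $\mathcal U=\mathcal U_b$ and $\mathcal V=\mathcal U_{\kappa b}$.

## 3 What a smaller relaxation costs

### 3.1 One containment decides tractability

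**Theorem 1 (The least tractable convex relaxation).** *Let $\mathcal U\subseteq\mathcal V$ be nonempty compact sets of models, with $\mathcal V$ convex. Let $\gamma\in(0,1)$ be rational.*

*(a) If $\mathcal R\subseteq\mathcal V$, then for every $\varepsilon>0$ a stationary policy satisfying (1) can be computed in polynomial time.*

*(b) If $\mathcal R\not\subseteq\mathcal V$, then for every $M\ge1$ there is an $\varepsilon>0$ for which it is NP-hard to distinguish the following cases:*

- *$J^\star_{\mathcal V}\ge J^\star_{\mathcal R}+2\varepsilon$;*
- *every $M$-state controller has $J^\sigma_{\mathcal U}\le J^\star_{\mathcal R}$.*

*Moreover, unless P = NP, no polynomial-time algorithm outputs an $M$-state controller satisfying (1) for this $\varepsilon$. The hard instances are acyclic apart from one absorbing state, and their depth and number of uncovered rows are constant.*

Part (a) is classical robust planning (Wiesemann et al., 2013). Part (b) says that omitting even one point of the hull from a convex benchmark causes hardness. It is then hard to exceed the hull value by any amount, even when a stationary policy exceeds it by a constant over the larger set $\mathcal V$. Appendix B gives the proof.

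### 3.2 Likelihood budgets have an exact threshold

Call $(\mathcal U,\mathcal V)$ *tractable with memory $M$* if, for every $\varepsilon>0$, some polynomial-time algorithm achieves (1) with an $M$-state controller.

**Corollary 2 (Tabular and shared likelihoods).** *Assume P ≠ NP. Fix $M\ge1$ and a rational $\gamma\in(0,1)$.*

*(a) Fix any positive row counts and empirical laws, on alphabets of size at least two, and any $b>0$. Then $(\mathcal U_b,\mathcal U_{\kappa b})$ is tractable with memory $M$ if and only if $\kappa\ge m_{\mathrm s}$.*

*(b) Suppose $m_{\mathrm s}\ge2$ and all coupled rows are Bernoulli with one common parameter. Let $\mathcal U$ restrict it to a closed interval of positive length, and let $\mathcal V$ allow all of $[0,1]$. Then $(\mathcal U,\mathcal V)$ is not tractable with memory $M$.*

*Proof.* In (a), a block belongs to the projection of $\mathcal U_b$ exactly when its own likelihood cost is at most $b$. Each state has a block of cost exactly $b$, because the cost increases continuously to infinity as mass is removed from an observed outcome. The largest total cost on $\mathcal R$ is thus $m_{\mathrm s}b$. In (b), the hull contains a model that uses different parameters at two states, and this model is outside $\mathcal V$. Apply Theorem 1. ∎

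The factor $m$ can therefore be reduced from the number of rows to the number of states, and no further.

There is also a consequence for optimality tests. Anonymous (2026, Proposition 6) gives a sufficient condition for the hull policy to be optimal for the coupled objective. In the instances of Theorem 1(b), the hull policy takes a known safe action. That action is optimal in the second case and $2\varepsilon$-suboptimal in the first. Deciding coupled optimality of the hull policy is thus coNP-hard already with two covered rows, when uncovered rows are allowed.

### 3.3 Bounded memory gives only short lists

A controller has at most $M$ action distributions at any state. We convert this restriction into a satisfiability gap.

A *typed formula* has variables $y$ and clauses $(k,C)$, where $k\in[Q]=\{1,\dots,Q\}$ is a type and $C$ is a nonempty set of variables. Lists $\mathcal L(y)\subseteq[Q]$ *satisfy* the clause if $k\in\mathcal L(y)$ for some $y\in C$.

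**Lemma 3 (List gap).** *For every $M\ge1$ and $Q=2M+1$, it is NP-hard to distinguish typed formulas satisfiable by singleton lists from those not satisfiable by lists of size at most $M$.*

Appendix A derives this from a theorem of Barto & Kozik (2022).

To use the lemma, we separate a point of the hull from $\mathcal V$. This gives payoffs for which visiting all coupled states equally is profitable throughout $\mathcal V$, while each single state can be made unprofitable within $\mathcal U$.

Before each coupled state we place a chain of gates. At a gate, nature may name a clause of type $k$. The controller picks one of its variables and then a type $j$. Its chance of continuing is multiplied by $j/k$, and a quadratic payment charges it for $(j-k)^2$.

A satisfying assignment always answers $j=k$. If no short lists satisfy the formula, many gates miss clauses of one common type. Either the chance of continuing stays large and the charges accumulate, or it becomes small and nature freezes it there.

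## 4 From a small gap to the full return range

We now let every unknown row be covered. The likelihood region (2) becomes part of the input, and one row has a growing alphabet. We use the calibrated budget of Anonymous (2026, Theorem 7),

$$
b=D+\sqrt{2D\log(1/\beta)}+\log(1/\beta),\qquad D=\sum_{i,a}(|X_{ia}|-1), \tag{3}
$$

where $\beta$ is the failure level. Write $\bar J=(1-\gamma)J\in[0,1]$ for normalized return.

**Theorem 4 (Exact threshold under full coverage).** *Fix an integer $m\ge2$ and constants $\kappa\in[1,m)$, $\varepsilon\in(0,1/2)$ and $\beta\in(0,1)$. There are a rational discount $\gamma$ and a polynomial-time reduction from 3SAT to MDPs with exactly $m$ unknown rows. These rows lie at distinct states and have the same positive count. With the budget (3):*

*(a) if the formula is satisfiable, some deterministic stationary policy has $\bar J^\pi_{\mathcal U_{\kappa b}}\ge1-\varepsilon$;*

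*(b) any stationary policy with $\bar J^\pi_{\mathcal U_b}>\varepsilon$ yields a satisfying assignment by thresholding its action probabilities.*

The hull achieves $\kappa=m$. Below that value, unless P = NP, no efficient stationary planner guarantees any fixed normalized error smaller than one across all constant discounts. In the reduction, the data occur with probability one under a true kernel in the model class. Appendix C gives the construction.

## 5 Removing the relaxation with more memory

In Theorem 1(b), the accuracy is chosen after the memory bound. The order cannot be reversed unless P = NP.

**Proposition 5 (Accuracy-dependent memory).** *For every nonempty compact $\mathcal U$, rational $\gamma\in(0,1)$ and $\varepsilon>0$, there is a number $M$, independent of the instance, such that an $M$-state controller with $J^\sigma_{\mathcal U}\ge J^\star_{\mathcal U}-\varepsilon$ can be computed in polynomial time.*

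The controller remembers a rounded vector of promised returns, with one entry for each model in a finite net. This adapts value-set iteration for multi-objective stochastic games (Chen et al., 2013). Appendix D gives the proof. The memory bound is very large, so the proposition serves to delimit the lower bound and is not a practical method.

## 6 Discussion and conclusions

The hull has a **computational minimality property** in addition to its geometric one. For fixed coupled rows, with known and uncovered rows elsewhere, every convex relaxation that is tractable with fixed memory contains the state-rectangular hull, unless P = NP. For likelihood regions this determines the inflation factor exactly.

The results are worst-case and have three limits.

- The accuracy in Theorem 1(b) is a very small constant depending on $\mathcal U$, $\mathcal V$, $\gamma$ and $M$. The large gap in Theorem 4 is proved only for stationary policies and a discount close to one.
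- Theorem 1(b) uses uncovered rows. It does not classify fixed templates when all other rows are known.
- We bound the value that a planner can certify over the likelihood region. We do not show that the $\sqrt m$ factor in the true-return bound of Anonymous (2026) is statistically necessary.

Appendix E compares earlier work and credits the proof ingredients.

## References

Anonymous. Bridging likelihood-ratio offline RL and robust RL: Tractability and error bounds. Submission to ICLR 2027, 2026.

L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022. Theorem numbering follows arXiv:2107.09423.

M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability—towards tight results. *SIAM Journal on Computing*, 27(3), 1998.

G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78(1), 1950.

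T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche. On stochastic games with multiple objectives. *MFCS*, 2013.

J. Grand-Clément, N. Si, and S. Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435v2, 2026.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

Y. Li. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224, 2025.

M. L. Littman. Memoryless policies: Theoretical limitations and practical results. *From Animals to Animats 3*, 1994.

S. Mannor, O. Mebel, and H. Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. *ICML*, 2012.

M. Suilen and G. A. Pérez. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.

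M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226v4, 2023.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1), 2013.

T. Winkler, S. Junges, G. A. Pérez, and J.-P. Katoen. On the complexity of reachability in parametric Markov decision processes. arXiv:1904.01503, 2019.

F. Wu, E. Demeulemeester, and J. Matuschke. Robust deterministic policies for Markov decision processes under budgeted uncertainty. arXiv:2412.12879, 2024.

## A Typed formulas and the list gap

A 2-CSP over a finite alphabet $A$ has constraints $(W,\Gamma)$, where $W$ is a set of at most two variables and $\Gamma\subseteq A^W$. We use the following published result.

**Baby PCP theorem** (Barto & Kozik, 2022, Theorem 3). *For every $M\ge1$ there is an alphabet $A$ for which it is NP-hard to distinguish solvable 2-CSPs from those admitting no sets $L_u\subseteq A$ of size at most $M$ such that $\Gamma\cap\prod_{u\in W}L_u\ne\varnothing$ for every constraint.*

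*Proof of Lemma 3.* We may assume that every $\Gamma$ is nonempty. Introduce a variable $(u,g)$ for each CSP variable $u$ and each map $g:A\to[Q]$. For each constraint $(W,\Gamma)$ and type $k$, include every clause $(k,C)$ with $C\subseteq W\times[Q]^A$ such that

$$
\text{for each }\alpha\in\Gamma,\text{ some }(u,g)\in C\text{ has }g(\alpha_u)=k. \tag{4}
$$

Each constraint contributes a constant number of clauses. If $\alpha$ solves the CSP, the singleton lists $\{g(\alpha_u)\}$ satisfy all of them.

Conversely, suppose lists $\mathcal L$ of size at most $M$ satisfy the formula. For each $u$, form a bipartite graph on $[Q]$ and $A$. Join $k$ to $a$ when every $g$ with $g(a)=k$ has $k\in\mathcal L(u,g)$.

This graph has no matching of size $M+1$. Otherwise, a map $g$ sending each matched label to its matched type would have a list of size at least $M+1$. By König's theorem, the graph has a vertex cover of size at most $M$. Let $T_u$ be its types and $L_u$ its labels.

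Fix a constraint $(W,\Gamma)$. Since $Q=2M+1$, some type $k$ lies outside $\bigcup_{u\in W}T_u$. Put

$$
C=\{(u,g):u\in W,\ k\notin\mathcal L(u,g)\}.
$$

The lists do not satisfy $(k,C)$, so it is not a clause, and (4) fails for some $\alpha\in\Gamma$. This means that $k$ is adjacent to $\alpha_u$ in the graph of each $u\in W$. As $k\notin T_u$, we get $\alpha_u\in L_u$. The sets $L_u$ therefore meet every constraint. ∎

## B Proof of the containment theorem

### B.1 Benchmarks that contain the hull

We use the standard simulation bound. If two kernels differ by at most $\xi$ in total variation in every row, their returns differ by at most $\xi/(1-\gamma)^2$. It applies to controllers through the chain on state–memory pairs.

Suppose $\mathcal R\subseteq\mathcal V$. The set $\mathcal R'=\operatorname{conv}\mathcal R$ is the product of the convexified block sets, and $\mathcal U\subseteq\mathcal R'\subseteq\mathcal V$. Approximate each factor by a fixed rational polytope. At a fixed discount, robust value iteration for state-rectangular polytopes finds a near-optimal stationary policy in polynomial time (Wiesemann et al., 2013). With sufficiently fine approximations, this policy satisfies

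$$
J^\pi_{\mathcal U}\ge J^\pi_{\mathcal R'}\ge J^\star_{\mathcal R'}-\varepsilon\ge J^\star_{\mathcal V}-\varepsilon.
$$

This proves Theorem 1(a).

### B.2 A missing point supplies the payoffs

Now let $q\in\mathcal R\setminus\mathcal V$. Strict separation gives vectors $w_{ia}\in\mathbb R^{X_{ia}}$ such that

$$
F(p)=\frac1{m_{\mathrm s}}\sum_i\frac1{|\mathcal A_i|}\sum_a p_{ia}^\top w_{ia}
\quad\text{satisfies}\quad \min_{\mathcal V}F>F(q).
$$

Subtract the constant $q_{ia}^\top w_{ia}$ from each $w_{ia}$. Round all entries down to sufficiently close rationals, and rescale. For some rational $c\in(0,1]$, we obtain

$$
\|w_{ia}\|_\infty\le1,\qquad q_{ia}^\top w_{ia}\le0\ \text{ for all }(i,a),\qquad F\ge c\ \text{ on }\mathcal V. \tag{5}
$$

Fix the constants

$$
Q=2M+1,\qquad \eta=\frac c{6Q},\qquad L=\Big\lceil\frac{2Q(m_{\mathrm s}+1)}{\eta^2}\Big\rceil,\qquad d=QL.
$$

### B.3 The instance

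Take a typed formula from Lemma 3. We first use signed, undiscounted payments. To *stop* means to enter an absorbing state that pays zero.

At $s_0$, the action *safe* pays $c/2$ and stops. The action *risky* enters a uniformly random branch $i$. Branch $i$ has gates at positions $t=0,\dots,d-1$ and the coupled state $i$ at position $d$. Each gate has its own clause states and variable states. The transitions are as follows.

1. The gate state has one uncovered row. Its successors are a skip state and the clause states.
2. From the skip state, the process reaches position $t+1$ in two steps with probability $1/Q$. Otherwise it stops.
3. Clause state $(k,C)$ pays $\eta Q^tk$. Its actions are the variables $y\in C$. Action $y$ moves to variable state $y$ with probability $1/k$ and otherwise stops.
4. A variable state has actions $j\in[Q]$. Action $j$ pays $-\eta Q^tj^2$. It moves to position $t+1$ with probability $j/Q$ and otherwise stops.
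5. Outcome $x$ of coupled row $(i,a)$ leads to a separate state, which pays $Q^dw_{ia}(x)$ and stops.

All other payments are zero.

Every nonabsorbing state has a unique depth $h$. Multiplying its payments by $\gamma^{-h}$ makes the discounted return equal to the expected total payment. The resulting rewards are bounded in absolute value by an integer $H$ independent of the formula. Applying $r\mapsto(r+H)/(2H)$ to every reward, including that of the absorbing state, puts them in $[0,1]$. It changes all returns by the same increasing affine map.

It therefore suffices to establish a gap of $c/2$ in total payment and to take $\varepsilon=c/(8H)$.

### B.4 The hull value and satisfiable formulas

Under the model $q$, with every gate skipped, *risky* is worth at most zero by (5). Hence $J^\star_{\mathcal R}=c/2$, and a hull-optimal policy plays *safe*.

Suppose singleton lists satisfy the formula. Consider the stationary policy that plays *risky*, chooses a variable of type $k$ at clause $(k,C)$, and plays the assigned type at each variable. At coupled states it plays uniformly.

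Whichever successor nature chooses at a gate, this policy passes with probability $1/Q$. Its expected payment at the gate is zero, since $k-k^2/k=0$. Its return under $p$ is therefore $F(p)$, and $J^\star_{\mathcal V}\ge c$.

### B.5 A controller that beats the hull supplies satisfying lists

Fix an $M$-state controller $\sigma$. At each gate, put $j$ in the list of variable $y$ if some memory state plays $j$ at $y$ with probability greater than $1/2$. These lists have size at most $M$.

**Lemma 6.** *If the lists at every gate fail to satisfy some clause, then $J^\sigma_{\mathcal U}\le c/2$.*

*Proof.* We may assume that *risky* has positive probability. It is enough to make its conditional value at most $c/2$.

Choose one unsatisfied clause at each gate. In each branch $i$, some set $B_i$ of $L$ gates has chosen clauses of a common type $k$, which may depend on $i$. Say that nature *attacks* $B\subseteq B_i$ if it selects the chosen clause at the gates in $B$ and skips all other gates of the branch. Define

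$$
\rho_t=Q^t\,\mathbb P(\text{position }t\text{ is reached}\mid\text{branch }i\text{ is entered}),\qquad \rho_0=1.
$$

The only choices of nature that affect $\rho_t$ are those at earlier gates of this branch. In particular, $\rho_t$ does not depend on the model.

At a skipped gate, $\rho_{t+1}=\rho_t$ and nothing is paid. At an attacked gate, let $j$ be the random type played, conditional on reaching a variable state. Then $\rho_{t+1}=\rho_t\,\mathbb E[j]/k$. Using $k^2-j^2=2k(k-j)-(j-k)^2$, the gate contributes

$$
\frac{\eta\rho_t}{k}\,\mathbb E[k^2-j^2]
=2\eta k(\rho_t-\rho_{t+1})-\frac{\eta\rho_t}{k}\,\mathbb E[(j-k)^2] \tag{6}
$$

to the value of the branch.

The clause is unsatisfied, so at each of its variables every memory state plays $k$ with probability at most $1/2$. Thus $\mathbb E[(j-k)^2]\ge1/2$. All attacked gates have the same $k$, so the first terms on the right of (6) telescope to $2\eta k(1-\rho_d)\le2\eta Q$. Under a model $p$, the branch value therefore satisfies

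$$
V_i\ \le\ 2\eta Q-\frac{\eta}{2Q}\sum_{t\in B}\rho_t+\rho_d\max_a p_{ia}^\top w_{ia}. \tag{7}
$$

Consider the numbers $\rho_t$ produced by the full attacks $B=B_i$.

*Case 1: some branch $i$ has $\rho_t>\eta$ for every $t\in B_i$.* Since $q\in\mathcal R$, there is a model $p\in\mathcal U$ with $p_i=q_i$. Nature uses this model, attacks $B_i$, and skips every gate in the other branches. By (5) and (7),

$$
V_i\le2\eta Q-\frac{\eta^2L}{2Q}\le-m_{\mathrm s}.
$$

Each other branch is worth at most $1$, so the average is negative.

*Case 2: every branch $i$ has a gate $t_i\in B_i$ with $\rho_{t_i}\le\eta$.* In branch $i$, nature attacks only the gates of $B_i$ strictly before $t_i$. This leaves $\rho_{t_i}$ unchanged. All remaining gates are skipped, so $\rho_d=\rho_{t_i}\le\eta$. For any $p\in\mathcal U$, (7) gives $V_i\le2\eta Q+\eta\le c/2$ in every branch. ∎

*Proof of Theorem 1(b).* The instance has polynomial size, constant depth, and $m_{\mathrm s}d$ uncovered rows. Section B.4 and Lemma 6 map the two cases of Lemma 3 to the two cases of the theorem.

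Suppose a polynomial-time planner achieves (1). Run it, and check whether the lists at some gate satisfy the formula. If singleton lists satisfy the formula, the output exceeds $J^\star_{\mathcal R}$, so the check succeeds by Lemma 6. If no lists of size at most $M$ do, the check fails. Hence P = NP. ∎

## C The fully covered construction

### C.1 Parameters and transitions

We prove Theorem 4, and may assume that $\varepsilon$ is rational.

First make every clause entirely positive or entirely negative. To do so, replace each literal $\neg u$ by a new variable $u'$, and add the clauses $u\vee u'$ and $\neg u\vee\neg u'$. Let $\mathcal C$ be the resulting list of clauses. It contains a positive clause.

Put $\ell=m-1$. Since $\kappa<m$, there are a positive integer $\Lambda$ and a rational $\theta$ such that $\lambda=e^{-\Lambda}$ satisfies

$$
\frac{4\lambda}{\varepsilon}<\theta<\frac{\varepsilon\lambda^{\kappa/m}}{4\ell}. \tag{8}
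$$

Set $\tau=\varepsilon\theta/(4\ell)$, $\delta=\tau^2$, and $\gamma=1-\varepsilon\theta\delta/48$.

There are two absorbing states, *win* and *lose*. The reward is one at *win* and zero elsewhere. The unknown rows belong to single-action states $s_0,\dots,s_\ell$. In the known rows below, all unassigned probability returns to $s_0$ and starts a new *round*.

1. The declared successors of $s_0$ are a state $o$ and one state for each tuple $(C_1,\dots,C_\ell)\in\mathcal C^\ell$.
2. State $o$ moves to *win* with probability $\delta/4$.
3. A tuple state moves to *lose* with probability $\theta\delta/4$. For each positive $C_j$, it moves to clause state $(j,C_j)$ with probability $\delta/(2\ell)$. For each negative $C_j$, it moves to $(j,C_j)$ with probability $(1-\delta)/(2\ell)$ and to *probe $j$* with probability $\delta/(2\ell)$.
4. At clause state $(j,C)$, the policy picks a variable $u$ of $C$ and moves to state $(j,u)$. There it either *passes* to probe $j$ or returns to $s_0$.
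5. Probe $j$ moves to $s_j$ with probability $1/2$ and to *lose* with probability $\theta/2$.
6. For $j\ge1$, the declared successors of $s_j$ are *win* and $s_0$.

Here $D=|\mathcal C|^\ell+\ell$. Give each unknown row $N=\lceil D/\Lambda\rceil$ observations, all equal to $o$ at $s_0$ and all equal to *win* at the other states. With prescribed row counts, these data occur with probability one if the empirical kernel is the true kernel.

By (3), $b/N\to\Lambda$ as $D\to\infty$. Repeating clauses if necessary, we may assume that (8) holds for $\lambda=e^{-b/N}$, and we use this value from now on. Let $y_j$ be the probability of the observed successor at $s_j$. Then

$$
\mathcal U_{\kappa b}=\Big\{\prod_{j=0}^{\ell}y_j\ge\lambda^\kappa\Big\},\qquad
\mathcal U_b=\Big\{\prod_{j=0}^{\ell}y_j\ge\lambda\Big\}. \tag{9}
$$

Nature may spread the mass $1-y_0$ arbitrarily over tuples.

### C.2 One round determines the return

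Fix a stationary policy. Let $z_j(C)$ be its probability of passing to probe $j$ from clause state $(j,C)$. For a given tuple, put

$$
w_j=\begin{cases}\delta z_j(C_j),&C_j\text{ positive},\\ \delta+(1-\delta)z_j(C_j),&C_j\text{ negative}.\end{cases}
$$

If nature mixes tuples, average these numbers. A round ends at *win* and at *lose* with respective probabilities

$$
A=\frac14\Big[\delta y_0+\frac{1-y_0}{\ell}\sum_{j=1}^{\ell}w_jy_j\Big],\qquad
B=\frac{\theta(1-y_0)}4\Big[\delta+\frac1\ell\sum_{j=1}^{\ell}w_j\Big]. \tag{10}
$$

We have $A+B\ge\theta\delta/4$, and a round takes at most six steps. The absorption time $T$ thus has mean at most $24/(\theta\delta)$. The normalized return is $\mathbb E[\gamma^T\mathbf 1\{\text{win}\}]$, and $\gamma^T\ge1-(1-\gamma)T$. Therefore

$$
\frac A{A+B}-\frac\varepsilon2\ \le\ \bar J\ \le\ \frac A{A+B}. \tag{11}
$$

### C.3 The two directions

*Proof of Theorem 4(a).* Pass exactly at the true variables of a satisfying assignment. At each clause, choose a variable that satisfies it. Then $w_j=\delta$ for every tuple.

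By (9), every model in $\mathcal U_{\kappa b}$ has $\max_jy_j\ge\lambda^{\kappa/m}$. Let $\bar y$ be the average of $y_1,\dots,y_\ell$. Then

$$
A=\frac\delta4\big[y_0+(1-y_0)\bar y\big]\ge\frac\delta4\max\{y_0,\bar y\}\ge\frac{\delta\lambda^{\kappa/m}}{4\ell},
\qquad B\le\frac{\theta\delta}2.
$$

By (8), $B/A\le\varepsilon/2$. Now (11) gives $\bar J\ge1-\varepsilon$. ∎

*Proof of Theorem 4(b).* For each $j\in[\ell]$, declare $u$ true when the policy passes at $(j,u)$ with probability greater than $\tau$. Suppose none of these $\ell$ assignments satisfies the formula. Note that (8) gives $\lambda<1/2$.

*Case 1: some assignment $j$ violates a negative clause.* Nature uses that clause as $C_j$ and positive clauses in the other coordinates. Then $w_j\ge\tau$, and the other weights are at most $\delta$. Set $y_0=1/2$, $y_j=2\lambda$, and all other $y$'s to one. This model is in $\mathcal U_b$, and (10) gives

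$$
A\le\frac\delta4+\frac{\lambda w_j}{4\ell},\qquad B\ge\frac{\theta w_j}{8\ell},\qquad
\frac AB\le\frac{2\ell\tau+2\lambda}{\theta}\le\varepsilon.
$$

*Case 2: every assignment violates a positive clause.* Nature uses the tuple of these clauses, so every $w_j\le\delta\tau$. Set $y_0=\lambda$ and all other $y$'s to one. This model is also in $\mathcal U_b$, and

$$
A\le\frac{\delta(\lambda+\tau)}4,\qquad B\ge\frac{\theta\delta}8,\qquad
\frac AB\le\frac{2\lambda+2\tau}{\theta}\le\varepsilon.
$$

In both cases (11) gives $\bar J^\pi_{\mathcal U_b}\le\varepsilon$. A policy with a larger value therefore makes one of the $\ell$ assignments satisfying. ∎

## D Planning with promised returns

*Proof of Proposition 5.* By the simulation bound, there is a finite set $\mathcal N$ of rational models such that $|J^\sigma_{\mathcal N}-J^\sigma_{\mathcal U}|\le\varepsilon/3$ for all instances and controllers. Choose a positive rational $\eta\le\varepsilon(1-\gamma)/6$. The memory states are the maps

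$$
z:\mathcal N\to\eta\mathbb Z\cap[0,1/(1-\gamma)].
$$

Their number is independent of the instance.

For a function $v$ on states, let $E^p_{sa}v$ be its expectation under row $(s,a)$ in model $p$. If the row is uncovered, let it be the minimum over the declared successors.

Given a set $Z_x$ of memory states for each state $x$, call $z\in Z_s$ *supported* if the following holds. There are an action distribution $\alpha$ and weights $\nu_{ax}(z')\ge0$, with $\sum_{z'\in Z_x}\nu_{ax}(z')=\alpha(a)$ for all $a,x$, such that

$$
z(p)\le\sum_a\Big[\alpha(a)r(s,a)+\gamma E^p_{sa}\Big(x\mapsto\sum_{z'\in Z_x}\nu_{ax}(z')z'(p)\Big)\Big]
\quad\text{for all }p\in\mathcal N. \tag{12}
$$

This is a linear feasibility problem. Start with all memory states in every $Z_s$, and delete unsupported ones until none remain. The procedure takes polynomial time.

At a surviving pair $(s,z)$, the controller plays $\alpha$. After action $a$ and successor $x$, it moves to memory $z'$ with probability $\nu_{ax}(z')/\alpha(a)$. By (12), the function $(s,z)\mapsto z(p)$ is a subsolution of its Bellman equation under every kernel extending $p$. Its return from $(s,z)$ is therefore at least $z(p)$.

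Now fix a stationary policy. Let $V_p$ be its value under $p$ with worst-case uncovered rows. Define $z_s(p)$ by rounding $\max\{0,V_p(s)-\eta/(1-\gamma)\}$ down to the grid. With that policy's actions and the successor memories $z_x$, the right side of (12) is nonnegative and at least

$$
V_p(s)-\gamma\Big(\frac\eta{1-\gamma}+\eta\Big)\ \ge\ V_p(s)-\frac\eta{1-\gamma}.
$$

The vectors $z_s$ thus support one another and are never deleted.

Start the controller at a surviving $z\in Z_{s_0}$ that maximizes $\min_pz(p)$. On $\mathcal N$, it is within $2\eta/(1-\gamma)\le\varepsilon/3$ of the best stationary policy. Passing from $\mathcal N$ to $\mathcal U$ costs at most $2\varepsilon/3$. ∎

## E Related work and proof dependencies

| Work | Result | Relation to this paper |
|---|---|---|
| Anonymous (2026) | The likelihood hull is the least state–action rectangular superset. | We prove minimality of the state hull among tractable convex relaxations with fixed memory. |
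| Grand-Clément et al. (2026) | Characterization of the sets compatible with dynamic programming. | We treat all polynomial-time planners and allow a separate benchmark set. |
| Wiesemann et al. (2013) | State-rectangular planning, and NP-hard evaluation for general polytopes. | Their algorithm gives Theorem 1(a). Our hardness holds for fixed sets. |
| Mannor et al. (2012); Wu et al. (2024) | Hardness under a limit on the number of deviating parameters. | We determine how much inflation of a likelihood budget restores tractability. |
| Winkler et al. (2019); Li (2025); Kitamura et al. (2026) | Hardness for memoryless or Markov policies with one parameter, two kernels, or finitely many kernels, respectively. | Our number of coupled rows is constant, the benchmark may be weaker, and Theorem 1 allows memory. |
| Suilen & Pérez (2026) | Bounded-memory policy existence is $\exists\forall\mathbb R$-complete for input polytopes. | We give a constant gap for each fixed pair with $\mathcal R\not\subseteq\mathcal V$, against a stationary benchmark. |

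**Inherited ingredients.** Encoding a truth assignment in the actions of a memoryless policy is an established device (Littman, 1994). Lemma 3 combines the theorem of Barto & Kozik (2022) with a long-code encoding (Bellare et al., 1998). The gate payment is a quadratic scoring rule in the tradition of Brier (1950). Proposition 5 adapts the value-set method of Chen et al. (2013).

**What is new.** To our knowledge, the containment criterion of Theorem 1 and the exact thresholds of Corollary 2 and Theorem 4 are new. The main technical step is the telescoping and truncation argument of Lemma 6, which lets one fixed kernel defeat a controller whose memory it cannot observe.
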